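\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[a4paper, top=2cm, left=2.5cm, right=2.5cm, bottom=2.5cm]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ob}{\bar{\Omega}}

\title[Limits of comparison between BRS and MFG]{The limits of comparison between the stationary Best Reply strategy and Mean Field Games}
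\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{AMS subject classification}
35Q89, 35Q84, 49N80, 91A16, 35J57, 93B05

\section*{Key words}
Best reply strategy, stationary mean field games, logarithmic Sobolev deficit, accessibility

\section{Abstract}
\noindent We ask which continuous functionals of the agent density are never larger for the stationary mean field game (MFG) than for the stationary best reply strategy (BRS). The domain is smooth and bounded with a no-flux boundary, and the common running cost ranges over all smooth local costs $h(x,m)$ that are non-decreasing in $m$. For the quadratic Hamiltonian we show that the logarithmic Sobolev deficit is such a functional, and we characterise all the others through its sublevel sets. If moreover the domain is convex and $\sigma^2\geq 2\operatorname{diam}(\Omega)^2/\pi^2$, each of them is a non-decreasing function of the deficit on the set of MFG densities. This noise threshold is sharp on intervals. For every radial, real-analytic, non-quadratic Hamiltonian with positive definite Hessian, each such functional is constant on the set of MFG densities.

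\section{Introduction}

\noindent In a mean field game (MFG)~\cite{HMC,LL} each agent plans against the whole future of the population. In the best reply strategy (BRS) of Degond, Liu and Ringhofer~\cite{DLR} each agent descends the cost that it sees at present. The BRS has been obtained from MFGs by shortening the planning horizon~\cite{Barker,DHL} and by strong discounting~\cite{BLL}. These limits do not say how the two models are related when both are run with the same cost and the MFG agents remain patient.

That question was raised by Barker, Degond and Wolfram~\cite{BDW}, whose paper is the closest to ours. For a quadratic control cost and a no-flux boundary they establish well-posedness of both stationary problems for a class of running costs $h(x,m)$ which increase with $m$ and need not be separable. They then compare the densities explicitly for $h=\beta x^2+\log m$ on the line, and numerically for single and double wells. The examples lead them to suggest that the MFG is the more congestion-averse model. Related works compare MFGs with a central planner~\cite{CR}, study other kinds of myopic agents~\cite{Mouzouni}, or construct Lyapunov functionals within one potential MFG~\cite{Hofer}. We know of no earlier inequality between the stationary BRS and MFG densities for general costs, and of no result which limits such inequalities.

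In this paper we determine how far the comparison in~\cite{BDW} can be extended to general costs. We call a continuous functional $\Phi$ a \emph{comparison functional} if $\Phi(m)\leq\Phi(b)$ whenever $m$ and $b$ are the MFG and BRS densities of one smooth non-decreasing cost. The central object is the logarithmic Sobolev deficit (see~\cite{Gross}; we omit the additive constant)
\begin{equation}\label{eq:D}
\cD(m)=\frac{\sigma^2}{4}\int_\Omega\frac{|\nabla m|^2}{m}~dx-\int_\Omega m\log m~dx\,.
\end{equation}
On any smooth bounded connected domain, in any dimension and for any $\sigma>0$, we prove the following.
\begin{enumerate}
\item For the quadratic Hamiltonian, $\cD$ is a comparison functional (Theorem~\ref{thm:identity}). The comparison functionals are exactly those that respect the ordering given by the connected components of the sublevel sets of $\cD$ (Theorem~\ref{thm:class}).
\item If in addition $\Omega$ is convex and $\sigma^2\geq2\operatorname{diam}(\Omega)^2/\pi^2$, every comparison functional is a non-decreasing function of $\cD$ on the set of MFG densities. On an interval this fails for all smaller $\sigma$ (Theorem~\ref{thm:convex}).
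\item For the quadratic Hamiltonian, no non-constant statistic that is continuous in the uniform norm is ordered between the models (Corollary~\ref{cor:uniform}). This covers the variance, the entropy and the peak height. Already for costs $V(x)+\log m$, the pair $(b,m)$ comes arbitrarily close in $L^1$ to any pair of densities (Proposition~\ref{prop:log}).
\item For a radial, real-analytic, non-quadratic Hamiltonian with positive definite Hessian, every comparison functional is constant on the set of MFG densities (Theorem~\ref{thm:nq}). Going beyond linear-quadratic costs is one of the directions proposed in~\cite{BDW}.
\end{enumerate}

The inequality for $\cD$ is short. It comes from adding two optimality conditions, as in the uniqueness argument of~\cite{LL} and in duality for differences of convex functionals~\cite{Toland}. The main work lies in the converse. We construct long chains of costs in which the BRS density of each cost is, up to a negligible error, the MFG density of the next. A comparison functional cannot decrease along such a chain. A single link can move mass in very few directions, but the permitted directions depend on second derivatives of the density. We can therefore enlarge them by small fast oscillations, an idea borrowed from convex integration~\cite{Gromov}. Only one constraint survives, given by a one-form. This form is exact for the quadratic Hamiltonian and non-integrable in case (4). Recovering a function from an accessibility relation in this way follows the approach to entropy of Carath\'eodory~\cite{Cara} and of Lieb and Yngvason~\cite{LY}. On convex domains we also use the two-point method of Andrews and Clutterbuck~\cite{AC}.

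The rest of this section introduces the models. Section~\ref{sec:chains} constructs the chains. Section~\ref{sec:quad} treats the quadratic Hamiltonian and Section~\ref{sec:nq} the non-quadratic ones. Section~\ref{sec:end} lists what remains open.

\subsection{The two stationary models}

Agents follow $dX_t=\alpha_t\,dt+\sigma\,dB_t$ in $\Omega$ and are reflected at the boundary. We write $\kappa=\sigma^2/2$, denote the outer unit normal by $\nu$, and let $H$ be the Hamiltonian of the control cost. Integrals are over $\Omega$ unless stated otherwise. Set
\[
\cP=\Big\{m\in C^\infty(\Ob): m>0\text{ on }\Ob,\ \int m=1\Big\},\qquad
\cN=\{u\in C^\infty(\Ob):\partial_\nu u=0\text{ on }\partial\Omega\},
\]
both with the $C^\infty$ topology. A density $m$ is stationary for the control $-DH(\nabla u)$ if
\begin{equation}\label{eq:FP}
\nabla\cdot\big(\kappa\nabla m+m\,DH(\nabla u)\big)=0\ \text{ in }\Omega,\qquad
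\big(\kappa\nabla m+m\,DH(\nabla u)\big)\cdot\nu=0\ \text{ on }\partial\Omega\,.
\end{equation}
For $u\in C^\infty(\Ob)$ let $M(u)$ be the unique solution of~\eqref{eq:FP} in $\cP$, and put
\[
W(u)=-\kappa\Delta u+H(\nabla u)\,.
\]
We say that $b\in\cP$ is a \emph{BRS density} of the cost $h$ if
\begin{equation}\label{eq:BRS}
b=M\big(h(\cdot,b(\cdot))\big)\,,
\end{equation}
and that $m\in\cP$ is an \emph{MFG density} of $h$ if there are $u\in\cN$ and $\lambda\in\R$ with
\begin{equation}\label{eq:MFG}
m=M(u),\qquad W(u)+\lambda=h(x,m)\,.
\end{equation}
For $H(p)=|p|^2/2$ these are the two boundary value problems of~\cite{BDW}. The set of all MFG densities is
\[
\cX=M(\cN)\,,
\]
since $M(u)$ solves~\eqref{eq:MFG} for the density-independent cost $h=W(u)$.

\section{Chains of Costs}\label{sec:chains}

We assume throughout that
\begin{enumerate}[label=(A$_\arabic*$)]
\item\label{a:dom} $\Omega\subset\R^d$, $d\geq1$, is open, bounded and connected with $C^\infty$ boundary, and $\sigma>0$.
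\item\label{a:H} $H\in C^\infty(\R^d)$, $H(p)=H_0(|p|)$ with $H_0$ even, and $D^2H(p)$ is positive definite for every $p$.
\item\label{a:h} Costs satisfy $h\in C^\infty(\Ob\times(0,\infty))$ and $\partial_m h\geq0$.
\end{enumerate}

\begin{definition}
Fix $\Omega$, $\sigma$ and $H$. A continuous function $\Phi:\cP\to\R$ is a \emph{comparison functional} if $\Phi(m)\leq\Phi(b)$ whenever $m$ is an MFG density and $b$ is a BRS density of one cost satisfying~\ref{a:h}.
\end{definition}

\subsection*{Discussion of assumptions:} Continuity is required only in the $C^\infty$ topology, so $\Phi$ may be non-local and may involve derivatives of any order. Inequalities in the other direction are covered by considering $-\Phi$. The restrictions on $\Phi$ that we derive use only the costs
\begin{equation}\label{eq:logcosts}
h(x,m)=V(x)+k(x)\log m,\qquad V,k\in C^\infty(\Ob),\quad k>0\,,
\end{equation}
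which satisfy all the hypotheses on the cost in~\cite{BDW}. By~\ref{a:H}, $DH(p)$ is a positive multiple of $p$, so $M(u)\in\cN$ if and only if $u\in\cN$. Thus MFG densities have zero normal derivative, while BRS densities need not. This makes $\max_{\partial\Omega}|\partial_\nu m|$ a comparison functional for a trivial reason, and explains why several results are stated on $\cX$.

\subsection{Preliminaries}

We use the following standard facts on the no-flux problem (see~\cite[Chapter II]{Bensoussan} and~\cite[Section 6.7]{GT}). Let $\mathsf A$ be a smooth symmetric positive definite matrix field and $B$ a smooth vector field on $\Ob$. For $k\geq0$ and $\alpha\in(0,1)$ the operator
\begin{equation}\label{eq:linear}
z\mapsto\big(\nabla\cdot(\mathsf A\nabla z+zB),\ (\mathsf A\nabla z+zB)\cdot\nu\big)
\end{equation}
maps $C^{k+2,\alpha}(\Ob)$ onto the pairs $(f,g)\in C^{k,\alpha}(\Ob)\times C^{k+1,\alpha}(\partial\Omega)$ with $\int f=\int_{\partial\Omega}g$. Its kernel is spanned by a smooth function which is positive on $\Ob$. For $1<p<\infty$ its weak form has the same kernel and maps $W^{1,p}$ onto the functionals on $W^{1,p'}$ that vanish on constants.

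The Neumann heat semigroup shows that $\cN$ is dense in $C(\Ob)$, and that $\cP\cap\cN$ is dense in $\cP$ for the norm $\|\cdot\|_*=\|\cdot\|_\infty+\|\cdot\|_{H^1}$. Since $\cN$ is closed under products and under composition with smooth functions, any two disjoint compact subsets of $\Ob$ are separated by a cut-off function in $\cN$. A path is called smooth if it is smooth in $(t,x)\in[0,1]\times\Ob$, and a dot denotes $\partial_t$.

\begin{lemma}\label{lm:M}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $M(u)\in C(\Ob)$ is a real-analytic function of the drift $DH(\nabla u)$, defined on an open subset of $C(\Ob;\R^d)$ which contains all smooth fields.
\item For each $u_0\in C^\infty(\Ob)$ there is a map $U$ from a neighbourhood of $M(u_0)$ in $\cP$ to $C^\infty(\Ob)$ with $U(M(u_0))=u_0$ and $M(U(m))=m$.
\item $M$ and $U$ are continuous for the $C^\infty$ topology and send smooth paths to smooth paths.
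\end{enumerate}
\end{lemma}
\begin{proof}
Take $\mathsf A=\kappa\,\mathrm{Id}$ and $p>d$. The weak form of~\eqref{eq:linear}, together with $z\mapsto\int z$, is a bounded operator on $W^{1,p}\subset C(\Ob)$ which is affine in $B\in C(\Ob;\R^d)$. It is an isomorphism when $B$ is smooth, and inversion is analytic. This gives (i). The same argument in H\"older spaces gives (iii) for $M$.

The linearisation of~\eqref{eq:FP} with respect to $u$ is~\eqref{eq:linear} with $\mathsf A=mD^2H(\nabla u)$ and $B=0$. It is an isomorphism once $\int u$ is fixed. The implicit function theorem in $C^{2,\alpha}$ gives $U$, and $U(m)$ is smooth by Schauder regularity. Applying the theorem in each $C^{k+2,\alpha}$ at each of these solutions, and using local uniqueness, gives (iii) for $U$.
\end{proof}

\begin{lemma}\label{lm:avg}
Let $\T=\R/\mathbb Z$ and let $F(t,x,y)$ be continuous on $[0,1]\times\Ob\times\T$. Then $\int F(t,x,nx_1)\,dx\to\int\!\int_\T F\,dy\,dx$ as $n\to\infty$, uniformly in $t$. Suppose also that $F$ is smooth and $\int_\T F\,dy=0$. Define $w^n_t\in\cN$ and $c^n_t\in\R$ by
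\[
\kappa\Delta w^n_t=F(t,x,nx_1)-c^n_t,\qquad\int w^n_t=0\,.
\]
Then $c^n_t\to0$, and $w^n_t,\dot w^n_t\to0$ in $C^1(\Ob)$, uniformly in $t$.
\end{lemma}
\begin{proof}
For the first claim, approximate $F$ uniformly by trigonometric polynomials in $y$ and use the Riemann--Lebesgue lemma. Uniformity follows from equicontinuity in $t$. In the second case it follows that $c_t^n\to0$, and that $F(t_n,x,nx_1)$ and $\partial_tF(t_n,x,nx_1)$ tend weakly to zero in $L^p$ for every sequence $t_n$. The Neumann solution operator is compact from $L^p$ to $C^1(\Ob)$ for $d<p<\infty$, which gives the result.
\end{proof}

\subsection{Single links}

For the rest of this section $\Phi$ is a comparison functional.

\begin{lemma}\label{lm:link}
Let $m=M(u)$ and $b=M(\tilde u)$, with $u\in\cN$ and $\tilde u\in C^\infty(\Ob)$. Suppose that
\[
\log(b/m)=\theta\,\big(\tilde u-W(u)\big)
\]
for some smooth function $\theta\geq0$. Then $\Phi(m)\leq\Phi(b)$.
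\end{lemma}
\begin{proof}
If $\theta>0$ on $\Ob$, take $h(x,s)=W(u)(x)+\theta(x)^{-1}\log(s/m(x))$. This cost has the form~\eqref{eq:logcosts}, and $h(x,m)=W(u)$, $h(x,b)=\tilde u$. So~\eqref{eq:BRS} and~\eqref{eq:MFG} hold. If $\theta\equiv0$ then $b=m$.

In the remaining case put $b_\epsilon(v)=m\exp\big((\theta+\epsilon)(v-W(u))\big)$. We look for $v$ such that the pair $(b_\epsilon(v),v)$ satisfies~\eqref{eq:FP} and $\int b_\epsilon(v)=1$. For $\epsilon=0$ the function $v=\tilde u$ is a solution. The linearisation in $v$ at this solution consists of an operator~\eqref{eq:linear} with $\mathsf A=b\,(\kappa\theta\,\mathrm{Id}+D^2H(\nabla\tilde u))$ and the functional $z\mapsto\int\theta bz$. This functional is non-zero on the positive generator of the kernel, so the linearisation is an isomorphism. The implicit function theorem and Schauder regularity give smooth solutions $v_\epsilon$ which tend to $\tilde u$ in every $C^k$. For small $\epsilon>0$ the first case yields $\Phi(m)\leq\Phi(b_\epsilon(v_\epsilon))$, and we let $\epsilon\to0$.
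\end{proof}

When $b$ is close to $m$, the function $\tilde u-W(u)$ is close, up to a constant, to
\[
q(u)=u-W(u)=u+\kappa\Delta u-H(\nabla u)\,.
\]
So a short link moves mass from below some level of $q(u)$ to above that level. The next definition describes velocities that can be produced by two links. We write $v^\pm=\max(\pm v,0)$.

\begin{definition}
Let $q\in C(\Ob)$ and $v\in\cN$ with $\int v=0$. We say that $v$ \emph{climbs} $q$ if there are $c_1<c_2$ with
\[
v<0\text{ on }\{q\leq c_1\},\qquad v>0\text{ on }\{q\geq c_2\},\qquad
\int_{\{q\notin[c_1,c_2]\}}|v|>\frac12\int|v|\,.
\]
\end{definition}

\begin{lemma}\label{lm:climb}
Let $u_t$ be a smooth path in $\cN$ and $m_t=M(u_t)$. If $\dot m_t$ climbs $q(u_t)$ for every $t\in[0,1]$, then $\Phi(m_0)\leq\Phi(m_1)$.
\end{lemma}
\begin{proof}
Since $t\mapsto\Phi(m_t)$ is continuous, it is enough to fix $t<1$ and show that $\Phi(m_t)\leq\Phi(m_{t+\tau})$ for all small $\tau>0$. Write $q=q(u_t)$ and $v=\dot m_t$. Each of the sets $\{q<c_1\}$ and $\{q>c_2\}$ carries at most half of $\int|v|$, so both are non-empty. Hence $q$ takes every value in $[c_1,c_2]$. Since $\int v^+=\frac12\int|v|$, the integral condition reads $\int_{\{q\leq c_2\}}v^+<\int_{\{q<c_1\}}|v|$. We can therefore fix $0<\gamma<(c_2-c_1)/4$ such that $v<0$ on $\{q\leq c_1+2\gamma\}$, $v>0$ on $\{q\geq c_2-2\gamma\}$, and
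\begin{equation}\label{eq:slack}
\int_{\{q<c_2+3\gamma\}}v^+<\int_{\{q\leq c_1-3\gamma\}}|v|\,.
\end{equation}
Let $K=\{c_1+2\gamma\leq q\leq c_2-2\gamma\}$. Choose $\xi\in\cN$ with $0\leq\xi\leq1$ and
\[
\xi=0\text{ on }\{|q-c_1|\leq2\gamma\}\cup\{q\geq c_2+3\gamma\},\qquad
\xi=1\text{ on }\{|q-c_2|\leq2\gamma\}\cup\{q\leq c_1-3\gamma\}\,.
\]
The function $v^+-\xi v$ is non-negative, and~\eqref{eq:slack} gives $\int\xi v+\int_K(v^+-\xi v)<0$. So there is $\zeta\in\cN$, $\zeta\geq0$, vanishing outside $\{c_1+\gamma<q<c_2-\gamma\}$, with
\[
\zeta>v^+-\xi v\ \text{ on }K,\qquad\int(\xi v+\zeta)=0\,.
\]
To obtain it, approximate $v^+-\xi v$ strictly from above by an element of $\cN$, cut off outside a small neighbourhood of $K$, and multiply by a constant greater than one.

Put $v^\tau=(m_{t+\tau}-m_t)/\tau$, which tends to $v$ in $C^\infty$. Define
\[
v_1=\xi v^\tau+k_\tau\zeta,\qquad v_2=v^\tau-v_1\,,
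\]
where the constant $k_\tau\to1$ is chosen so that $\int v_1=0$. For small $\tau$ the function $v^\tau$ has the sign of $v$ outside $K$, and $v_1>(v^\tau)^+$ on $K$. This gives the following signs.
\begin{itemize}
\item On $\{q\leq c_1+\gamma\}$ we have $\zeta=0$, so $v_1\leq0$ and $v_2\leq0$.
\item On $\{c_1+\gamma<q<c_2-\gamma\}$ we have $v_1\geq0\geq v_2$. Outside $K$ this is because either $\xi=0$ and $v^\tau<0$, or $\xi=1$ and $v^\tau>0$.
\item On $\{q\geq c_2-\gamma\}$ we have $\zeta=0$, so $v_1\geq0$ and $v_2\geq0$.
\end{itemize}
Moreover $v_i=0$ on $\{|q-c_i|\leq\gamma\}$. Hence $(q-c_i)v_i\geq0$ everywhere, for $i=1,2$.

The densities $\mu_0=m_t$, $\mu_1=m_t+\tau v_1$ and $\mu_2=\mu_1+\tau v_2=m_{t+\tau}$ lie in $\cP\cap\cN$ and tend to $m_t$ in $C^\infty$. Let $U$ be given by Lemma~\ref{lm:M} at $u_t$, so that $U(\mu_i)\in\cN$. For small $\tau$ the function $g_i=U(\mu_i)-c_i-W(U(\mu_{i-1}))$ is within $\gamma/2$ of $q-c_i$. So $\theta_i=\log(\mu_i/\mu_{i-1})/g_i$, taken to be zero on $\{|q-c_i|<\gamma\}$, is smooth and non-negative. Lemma~\ref{lm:link}, with $\tilde u=U(\mu_i)-c_i$, gives $\Phi(\mu_0)\leq\Phi(\mu_1)\leq\Phi(\mu_2)$.
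\end{proof}

\subsection{From links to paths}

We define a one-form on $\cN$ by
\[
\omega_u(w)=\int q(u)\,M'(u)w~dx\,,\qquad u,w\in\cN\,.
\]
The main result of this section replaces the pointwise conditions of Lemma~\ref{lm:climb} by a single inequality.

\begin{proposition}\label{prop:path}
Let $u_t$ be a smooth path in $\cN$ with $\omega_{u_t}(\dot u_t)>0$ for all $t\in[0,1]$. Then $\Phi(M(u_0))\leq\Phi(M(u_1))$.
\end{proposition}
\begin{proof}
Step (1): We first adjust the ends of the path. Adding a function of $t$ to $u_t$ changes neither $M(u_t)$ nor $\omega_{u_t}(\dot u_t)$, so we may assume $\int q(u_t)=0$. Fix $A>\max_t\|q(u_t)\|_\infty$. For $j=0,1$ we have $q(u_j)\not\equiv0$. So any $v=v^j\in\cN$ with zero integral which is uniformly close enough to $q=q(u_j)$ satisfies
\begin{equation}\label{eq:ends}
\int qv>4A|\Omega|\,\|q-v\|_\infty\,.
\end{equation}
Differentiating $U(M(u_j)+sv^j)$ at $s=0$ gives $w^j\in\cN$ with $M'(u_j)w^j=v^j$. In particular $\omega_{u_j}(w^j)>0$. Take a smooth $\beta$ with $\beta(0)=0$, $\beta'(0)=1$, $0\leq\beta'\leq1$ and $\beta'=0$ on $[1,\infty)$. Consider the path
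\[
u_t+\epsilon\beta(t/\epsilon)\,(w^0-\dot u_0)-\epsilon\beta((1-t)/\epsilon)\,(w^1-\dot u_1)\,.
\]
It differs from $u_t$ by $O(\epsilon)$ in every $C^k(\Ob)$. Its velocity is $\dot u_t$ on $[\epsilon,1-\epsilon]$ and $w^j$ at $t=j$. For $|t-j|\leq\epsilon$ the velocity is a convex combination of $\dot u_j$ and $w^j$, up to $O(\epsilon)$. So for small $\epsilon$ the new path still satisfies the hypothesis. As $\Phi\circ M$ is continuous, it suffices to treat the new paths. Writing $q_t=q(u_t)$ and $v_t=\partial_tM(u_t)$, we may thus assume that $\|q_t\|_\infty<A$ for all $t$, and that $(q_t,v_t)$ satisfies~\eqref{eq:ends} on a set $T=[0,t_0]\cup[1-t_0,1]$ with $t_0>0$.

Step (2): Next we add oscillations. Let $s_t\in[0,1]$ be smooth in $t$, with $s_0=s_1=0$ and $s_t=1$ outside $T$. Let $e_t=\|q_t-v_t\|_\infty$ on $T$ and $e_t=0$ elsewhere. By~\eqref{eq:ends} and the hypothesis we can fix $\delta\in(0,\frac12)$ such that $r_t=q_t-\delta v_t$ satisfies $|r_t|<A$ and
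\begin{equation}\label{eq:margin}
\inf_t\Big[\frac1{2A}\int r_tv_t-4\delta\int|v_t|-2|\Omega|\gamma_t\Big]>0,\qquad\text{where }\gamma_t=e_t+\delta\,.
\end{equation}
Let $\rho\geq0$ be smooth on $\T$, with mean one and support in $[-\delta/2,\delta/2]$. Define the smoothed square wave
\[
R(t,x,y)=-A+2A\int_0^{y_*}\rho(y-z)~dz,\qquad y_*=\frac12+\frac{r_t(x)}{2A}\in(0,1)\,.
\]
It is smooth, $|R|\leq A$, and its mean in $y$ is $r_t(x)$. Also $|R|=A$ unless $y$ is within $\delta/2$ of $0$ or $y_*$. Apply Lemma~\ref{lm:avg} to $F=s_t(R-r_t)$ and put $u^n_t=u_t+w^n_t$. This is a smooth path in $\cN$ with the same ends as $u_t$.

We now drop the index $t$ and write $R^n=R(t,x,nx_1)$. All errors $o(1)$ are uniform in $(t,x)$. By Lemmas~\ref{lm:M}(i) and~\ref{lm:avg},
\[
v^n:=\partial_tM(u^n)=v+o(1),\qquad q^n:=q(u^n)=q+s(R^n-r)+o(1)\,.
\]
Set $a=1-s+s\delta\geq\max(\delta,1-s)$. Since $q-sr=av+(1-s)(q-v)$, for large $n$ we have
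\begin{equation}\label{eq:qn}
q^n=sR^n+a\,(v^n+z^n),\qquad\|z^n\|_\infty\leq e+o(1)<\gamma\,.
\end{equation}

Step (3): We show that $v^n$ climbs $q^n$, with levels $-c$ and $c=sA+a\gamma$. By~\eqref{eq:qn}, $v^n>0$ where $q^n\geq c$, and $v^n<0$ where $q^n\leq-c$. Also $q^n>c$ where $R^n=A$ and $v^n\geq2\gamma$, while $q^n<-c$ where $R^n=-A$ and $v^n\leq-2\gamma$. Let $\chi\geq0$ be continuous on $\T$, equal to one on $[-\delta/2,\delta/2]$, with mean at most $2\delta$. Then
\begin{align*}
\int_{\{|q^n|>c\}}|v^n|&\geq\int_{\{R^n=A\}}v^++\int_{\{R^n=-A\}}v^--2|\Omega|\gamma-o(1)\\
&\geq\int\Big(\frac{|v|}2+\frac{vR^n}{2A}-|v|\big(\chi(nx_1)+\chi(nx_1-y_*)\big)\Big)-2|\Omega|\gamma-o(1)\\
&\geq\frac12\int|v|+\frac1{2A}\int rv-4\delta\int|v|-2|\Omega|\gamma-o(1)\,.
\end{align*}
In the second line the integrand is at most $v^\pm$ where $R^n=\pm A$, and is non-positive elsewhere. The third line uses Lemma~\ref{lm:avg}. By~\eqref{eq:margin}, for one large $n$ the last expression exceeds $\frac12\int|v^n|$ for every $t$. Lemma~\ref{lm:climb} applied to $u^n_t$ completes the proof.
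\end{proof}

\section{Quadratic Hamiltonian}\label{sec:quad}

\noindent Throughout this section $H(p)=|p|^2/2$. Then $M(u)$ is proportional to $e^{-u/\kappa}$, and $\cX=\cP\cap\cN$ is convex. We write
\[
I(\mu)=\int\mu|\nabla\log\mu|^2,\quad E(\mu)=\int\mu\log\mu,\quad
I(\mu|m)=\int\mu\Big|\nabla\log\frac\mu m\Big|^2,\quad E(\mu|m)=\int\mu\log\frac\mu m\,,
\]
so that $\cD=\frac\kappa2I-E$. The functional $\cD$ is continuously differentiable for $\|\cdot\|_*$ on the positive functions in $C(\Ob)\cap H^1(\Omega)$.

\subsection{The inequality}

\begin{theorem}\label{thm:identity}
Let $H(p)=|p|^2/2$, and let $m$ and $b$ be MFG and BRS densities of a cost $h$ satisfying~\ref{a:h}. Then
\begin{equation}\label{eq:identity}
\cD(b)-\cD(m)=E(m|b)+\frac\kappa2I(b|m)+\frac1\kappa\int\big(h(x,m)-h(x,b)\big)(m-b)~dx\,.
\end{equation}
In particular $\cD(m)\leq\cD(b)$, with equality only if $m=b$. Moreover $\cD\leq\cD(b)$ on the segment from $b$ to $m$.
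\end{theorem}
\begin{proof}
For $\mu\in\cP$, integration by parts and $\nabla u=-\kappa\nabla\log m$ give
\[
\int(h(x,m)-\lambda)\mu=\int\Big(\kappa\nabla u\cdot\nabla\log\mu+\frac{|\nabla u|^2}2\Big)\mu=\frac{\kappa^2}2\big(I(\mu|m)-I(\mu)\big)\,.
\]
We use this with $\mu=b$ and $\mu=m$. We also use that $h(x,b)+\kappa\log b$ is constant, by~\eqref{eq:BRS}. This yields
\begin{align*}
\int h(x,m)(b-m)&=\frac{\kappa^2}2\big(I(b|m)-I(b)+I(m)\big)\,,\\
\int h(x,b)(m-b)&=\kappa\big(E(m|b)-E(m)+E(b)\big)\,.
\end{align*}
Adding these gives~\eqref{eq:identity}, in which all three terms on the right are non-negative.

Now let $\mu=(1-t)b+tm$ with $t\in[0,1]$. Convexity of $I$ and $E$ gives $I(\mu)\leq(1-t)I(b)+tI(m)$ and $E(\mu)\geq E(b)+t\int(m-b)\log b$. Hence
\[
\cD(\mu)\leq\cD(b)+t\big(\cD(m)-\cD(b)+E(m|b)\big)\leq\cD(b)\,.\qedhere
\]
\end{proof}

\begin{remark}
The theorem gives $E(m|b)\leq\cD(b)-\inf\cD$, an error bound that can be evaluated without solving the MFG. It also agrees with the example $h=\beta x^2+\log m$ on $\R$ in~\cite{BDW}. There the MFG and BRS densities are Gaussians, and their variances $a_1$ and $a_2$ satisfy $a_1/a_2=(1+\kappa^2/a_1)/(1+\kappa)$. Either variance can be the larger one, but $a_1$ always lies between $a_2$ and $\kappa$. The value $\kappa$ is the variance that minimises $\cD$ among Gaussians.
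\end{remark}

\subsection{All comparison functionals}

The sublevel set $\cP_L=\{\mu\in\cP:\cD(\mu)<L\}$ is open in the convex set $\cP$. So any two points in one of its connected components are joined by a polygonal path within it.

\begin{definition}
For $m',m\in\cP$ we write $m'\preceq m$ if $m'$ and $m$ lie in the same component of $\cP_L$ for every $L>\cD(m)$.
\end{definition}

\begin{theorem}\label{thm:class}
Let $H(p)=|p|^2/2$. A continuous $\Phi:\cP\to\R$ is a comparison functional if and only if
\[
\Phi(m')\leq\Phi(m)\qquad\text{for all }m'\in\cX\text{ and }m\in\cP\text{ with }m'\preceq m\,.
\]
\end{theorem}
\begin{proof}[Proof (outline)]
Sufficiency follows from the last claim of Theorem~\ref{thm:identity}. For necessity, let $\Phi$ be a comparison functional. If $u\in\cN$, $m=M(u)$ and $a=\log m$, then up to a constant
\[
q(u)=\kappa\Big(-\kappa\Delta a-\frac\kappa2|\nabla a|^2-a\Big)\,.
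\]
The bracket is the first variation of $\cD$ at $m$, so $\omega=\kappa\,d(\cD\circ M)$. Proposition~\ref{prop:path} therefore says that $\Phi$ does not decrease along a smooth path in $\cX$ on which $\cD$ has positive derivative. Lemma~\ref{lm:store} weakens this requirement on the path, and Lemma~\ref{lm:steep} deals with densities outside $\cX$. We then combine the two.
\end{proof}

Fix a non-zero $\psi\in C_c^\infty(\Omega)$ and put $\phi_n=n^{-2}\partial_{x_1}(\psi\sin nx_1)$. Then $\phi_n\in\cN$, $\int\phi_n=0$, $\phi_n=O(1/n)$ and $\nabla\phi_n=-\psi\sin(nx_1)\,\mathbf e_1+O(1/n)$. For a smooth path $m_t$ in $\cP$ and a smooth real function $s_t$, averaging as in Lemma~\ref{lm:avg} gives
\begin{equation}\label{eq:store}
\cD(m_t+s_t\phi_n)\to\cD(m_t)+s_t^2\,\Gamma(m_t)\ \text{ in }C^2([0,1]),\qquad\Gamma(m)=\frac\kappa4\int\frac{\psi^2}m>0\,.
\end{equation}
Indeed the integrand and its $t$-derivatives are smooth functions of $(t,x,\phi_n,\nabla\phi_n)$.

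\begin{lemma}\label{lm:store}
Let $\Phi$ be a comparison functional, $m_t$ a smooth path in $\cX$ and $f(t)=\cD(m_t)$. If $f'(0)>0$, $f'(1)>0$ and $f(t)<f(1)$ for all $t<1$, then $\Phi(m_0)\leq\Phi(m_1)$.
\end{lemma}
\begin{proof}
There is a smooth $g$ with $g'>0$ on $[0,1]$ and $g>f$ on $(0,1)$, such that $g=f+t^2$ near $0$ and $g=f+(1-t)^2$ near $1$. To see this, use the last formula on an interval $[t_1,1]$ so short that $g'>0$ there and $f\leq f(t_1)$ on $[0,t_1]$. Near $0$ let $g$ rise quickly from $f+t^2$ to a value between $f(t_1)$ and $g(t_1)$, and then let it increase slowly.

The function $s_t=\big((g(t)-f(t))/\Gamma(m_t)\big)^{1/2}$ is smooth on $[0,1]$ and vanishes at both ends. For large $n$ the path $m_t+s_t\phi_n$ lies in $\cX$ and joins $m_0$ to $m_1$. By~\eqref{eq:store}, $\cD$ has positive derivative along it, so Proposition~\ref{prop:path} applies.
\end{proof}

\begin{lemma}\label{lm:steep}
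Let $\Phi$ be a comparison functional and $b\in\cP$. There are $m_k\in\cX$ with $\Phi(m_k)\leq\Phi(b)$ and $\|m_k-b\|_*\to0$ as $k\to\infty$.
\end{lemma}
\begin{proof}
The cost $h_k(x,s)=-\kappa\log b(x)+k\log(s/b(x))$ has BRS density $b$. Let $a_k\in\cN$ solve
\[
ka_k-\kappa^2\Big(\Delta a_k+\frac12|\nabla a_k|^2\Big)=(k+\kappa)\log b\,.
\]
A solution exists because the equation for $e^{a_k/2}$ is semilinear, with small and large positive constants as lower and upper solutions~\cite{Amann}. Then $m_k=M(-\kappa a_k)$ is an MFG density of $h_k$, so $\Phi(m_k)\leq\Phi(b)$.

Let $f\in\cN$. At a maximum of $a_k-f$ we have $\nabla a_k=\nabla f$ and $\Delta a_k\leq\Delta f$. This also holds on the boundary, since $a_k-f\in\cN$. Arguing in the same way at a minimum gives $\|a_k-f\|_\infty\leq\|\log b-f\|_\infty+C/k$, with $C$ independent of $k$. Hence $a_k\to\log b$ and $m_k\to b$ uniformly. Theorem~\ref{thm:identity} now gives $\limsup I(m_k)\leq I(b)$. Since $I(\mu)=4\|\nabla\sqrt\mu\|_{L^2}^2$, it follows that $\sqrt{m_k}\to\sqrt b$ strongly in $H^1$, and so $\|m_k-b\|_*\to0$.
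\end{proof}

\begin{proof}[End of proof of Theorem~\ref{thm:class}]
Let $m'\in\cX$ and $m\in\cP$ with $m'\preceq m$. By~\eqref{eq:store}, for large $n$ the function $s\mapsto\cD(m+s\phi_n)$ has positive second derivative at $0$. So for one of the choices $w=\pm\phi_n$ we have $\frac d{ds}\cD(m+sw)>0$ for all small $s>0$. Choose $w'$ for $m'$ in the same way.

Fix a small $s>0$, put $b=m+sw$, and fix $L$ with $\cD(m+\frac s2w)<L<\cD(b)$. Take $m_k$ from Lemma~\ref{lm:steep}. For large $k$ the following hold: $\cD(m_k)>L$; the segment from $m+\frac s2w$ to $m_k-\frac s2w$ lies in $\cP_L$; and $\cD$ has positive derivative along the segment from $m_k-\frac s2w$ to $m_k$, which lies in $\cX$. For small $s'>0$ consider the polygonal path
\[
m'+s'w'\ \to\ m'+2s'w'\ \to\ m'\ \to\ \cdots\ \to\ m\ \to\ m+\tfrac s2w\ \to\ m_k-\tfrac s2w\ \to\ m_k\,.
\]
The dots stand for a path in $\cP_L$, which exists because $m'\preceq m$. All edges but the last lie in $\cP_L$. This remains true if we replace the vertices outside $\cX$ by sufficiently $\|\cdot\|_*$-close points of $\cX$. The resulting path lies in $\cX$. Parametrise it smoothly, stopping to infinite order at the interior vertices and with non-zero speed at the two ends. Lemma~\ref{lm:store} gives
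\[
\Phi(m'+s'w')\leq\Phi(m_k)\leq\Phi(m+sw)\,.
\]
Finally let $s'\to0$ and then $s\to0$.
\end{proof}

\begin{corollary}\label{cor:uniform}
Let $H(p)=|p|^2/2$, and let $\Phi:\cP\to\R$ be non-constant and continuous for the uniform norm. Then $\Phi(m)>\Phi(b)$ for the MFG and BRS densities of some cost satisfying~\ref{a:h}, and $\Phi(m)<\Phi(b)$ for those of another.
\end{corollary}
\begin{proof}
Otherwise one of $\pm\Phi$, say $\Phi$, is a comparison functional. Take $m',m\in\cX$ and let $L$ be the maximum of $\cD$ on the segment between them. Choose $S>0$ with $\cD(m)+S^2\Gamma(m)>L$, and let $s_n$ maximise $\cD(m+s\phi_n)$ over $s\in[0,S]$. For large $n$ the maximum exceeds $L$, so $m'\preceq m+s_n\phi_n$. As $m+s_n\phi_n\to m$ uniformly, Theorem~\ref{thm:class} gives $\Phi(m')\leq\Phi(m)$. By symmetry $\Phi$ is constant on $\cX$, and by density it is constant on $\cP$. This is a contradiction.
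\end{proof}

\subsection{Convex domains}

\begin{lemma}\label{lm:twopoint}
Let $\Omega$ be convex with diameter $\ell$. Put $\eta(r)=\sin\frac{\pi r}{2\ell}$ and $[f]=\sup_{x\neq y}\frac{f(x)-f(y)}{\eta(|x-y|)}$. If $a\in\cN$ and $-\kappa(\Delta a+\frac12|\nabla a|^2)=f$, then $[a]\leq\frac{\ell^2}{\kappa\pi^2}[f]$.
\end{lemma}
\begin{proof}
We follow the method of~\cite{AC}. Let $C>\ell^2[f]/(\kappa\pi^2)$ and suppose that $Z=a(x)-a(y)-C\eta(|x-y|)$ is positive somewhere. Choose a smooth $\varrho$ with $\partial_\nu\varrho=-1$, and let $(x,y)$ maximise $Z+\epsilon\varrho(x)+\epsilon\varrho(y)$ on $\Ob\times\Ob$. Then $r=|x-y|$ stays away from zero as $\epsilon\to0$. Both points are interior, since by convexity the outer normal derivative in either variable is at most $-\epsilon$.

The first-order conditions give $\nabla a(x)-\nabla a(y)=O(\epsilon)$. Let $\mathbf e=(x-y)/r$. We add the second-order conditions in the direction $(\mathbf e,-\mathbf e)$ and in the directions $(\mathbf e_i,\mathbf e_i)$, where the $\mathbf e_i$ form an orthonormal basis of $\mathbf e^\perp$. This gives $\Delta a(x)-\Delta a(y)\leq4C\eta''(r)+O(\epsilon)$. Therefore
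\[
f(x)-f(y)\geq\kappa C\pi^2\ell^{-2}\,\eta(r)-O(\epsilon)\,.
\]
For small $\epsilon$ this exceeds $[f]\eta(r)$, which is impossible.
\end{proof}

\begin{theorem}\label{thm:convex}
Let $H(p)=|p|^2/2$ and let $\Omega$ be convex with diameter $\ell$.
\begin{enumerate}[label=(\roman*)]
\item Suppose $\sigma^2\geq2\ell^2/\pi^2$. A continuous $\Phi:\cP\to\R$ is a comparison functional if and only if there is a non-decreasing function $\varphi$ on $[\log|\Omega|,\infty)$ with $\Phi=\varphi\circ\cD$ on $\cX$ and $\Phi\geq\varphi\circ\cD$ on $\cP$.
\item If $\Omega=(0,\ell)$ and $\sigma^2<2\ell^2/\pi^2$, there is a comparison functional whose restriction to $\cX$ is not a function of $\cD$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i): Suppose first that $\kappa\pi^2>\ell^2$, and let $b_0\in\cP_L$. Given $b_j$, let $b_{j+1}$ be the square of the $L^2$-normalised Neumann ground state of $-2\kappa\Delta-\log b_j$. Then $a=\log b_{j+1}\in\cN$ satisfies
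\[
-\kappa\Big(\Delta a+\frac12|\nabla a|^2\Big)=\log b_j+\text{const}\,.
\]
So $b_j$ and $b_{j+1}$ are BRS and MFG densities of the density-independent cost $-\kappa\log b_j$. By Theorem~\ref{thm:identity} we have $\cD\leq\cD(b_0)$ on the segment between them. By Lemma~\ref{lm:twopoint} we have $[\log b_j]\to0$, so $b_j\to1/|\Omega|$ in $C^1(\Ob)$. It follows that $\cD(b_0)\geq\cD(1/|\Omega|)=\log|\Omega|$, and that $b_0$ is joined to $1/|\Omega|$ within $\cP_L$. Hence every $\cP_L$ is connected.

If $\kappa\pi^2=\ell^2$, then $\cP_L$ is the increasing union of the corresponding sets for $\kappa'\downarrow\kappa$. So again $\cP_L$ is connected and $\cD\geq\log|\Omega|$. In both cases $m'\preceq m$ is equivalent to $\cD(m')\leq\cD(m)$. By~\eqref{eq:store}, $\cD(\cX)=\cD(\cP)=[\log|\Omega|,\infty)$. The claim now follows from Theorem~\ref{thm:class}.

Part (ii): The oscillation of $\sqrt m$ is at most $\frac12(\ell I(m))^{1/2}$, and $E(m)\leq\log\max m$. So $\inf\cD$ is finite. For $m=(1+\epsilon\cos(\pi x/\ell))/\ell$ we have
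\[
\cD(m)=\log\ell+\frac{\epsilon^2}4\Big(\frac{\kappa\pi^2}{\ell^2}-1\Big)+o(\epsilon^2)\,,
\]
so $\inf\cD<\log\ell$. We claim that $L_0=\inf\{\cD(m):m\in\cP,\ m(0)=m(\ell)\}$ is larger than $\inf\cD$.

Regard such an $m$ as a Lipschitz function on a circle. Let $m^\sharp$ be its symmetric decreasing rearrangement on $[-\ell/2,\ell/2]$, and put $m^*(x)=m^\sharp(x/2)$ on $[0,\ell]$. Then $m^*$ is equimeasurable with $m$. The P\'olya--Szeg\H{o} inequality~\cite{Kawohl} for $\sqrt m$ gives $I(m^*)=\frac14I(m^\sharp)\leq\frac14I(m)$. Since $m^*$ is a $\|\cdot\|_*$-limit of elements of $\cP$, we obtain
\[
\cD(m)\geq\cD(m^*)+\frac{3\kappa}8I(m)\geq\inf\cD+\frac{3\kappa}8I(m)\,.
\]
If $L_0=\inf\cD$, a minimising sequence for $L_0$ would have $I\to0$, and hence $\cD\to\log\ell$. This contradiction proves the claim.

Define $\Phi(m)=\cD(m)$ if $m(0)>m(\ell)$, and $\Phi(m)=\max(\cD(m),L_0)$ otherwise. The two formulas agree when $m(0)=m(\ell)$, so $\Phi$ is continuous. Let $m'\preceq m$, so that $\cD(m')\leq\cD(m)$. If $\cD(m)\geq L_0$, then $\Phi(m')\leq\cD(m)=\Phi(m)$. If $\cD(m)<L_0$, then $m'$ and $m$ lie in one component of $\cP_{L_0}$, so the same formula applies to both and again $\Phi(m')\leq\Phi(m)$. By Theorem~\ref{thm:class}, $\Phi$ is a comparison functional. Finally, an $m\in\cX$ with $\cD(m)<L_0$ and its reflection $m(\ell-\cdot)$ have the same value of $\cD$ but different values of $\Phi$.
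\end{proof}

\subsection{Logarithmic congestion}

The costs~\eqref{eq:logcosts} are in general not separable. The double well experiments of~\cite{BDW} use the smaller family $V(x)+\log m$. Even within this family the two densities can be prescribed almost independently.

\begin{proposition}\label{prop:log}
Let $H(p)=|p|^2/2$, $\bar b,\bar m\in\cP$ and $\epsilon>0$. There is $V\in C^\infty(\Ob)$ such that the cost $V(x)+\log m$ has BRS and MFG densities $b$ and $m$ with $\|b-\bar b\|_{L^1}<\epsilon$ and $\|m-\bar m\|_\infty<\epsilon$.
\end{proposition}
\begin{proof}
By density we may assume $\bar m=M(u)$ with $u\in\cN$. Put $V_1=W(u)-\log\bar m$ and $V_0=-(1+\kappa)\log\bar b-C$, with $C$ so large that $V_0\leq V_1$. Let $\rho\geq0$ be smooth on $\T$, with mean one and support in $[-\delta/2,\delta/2]$. Apply Lemma~\ref{lm:avg} to $F=(V_1-V_0)(1-\rho(y))$, and set
\[
V^n=W(u+w^n)-\log M(u+w^n)=V_0+(V_1-V_0)\rho(nx_1)+o(1)\,,
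\]
where the error is uniform. By construction $M(u+w^n)$ is an MFG density for the potential $V^n$, and it tends uniformly to $\bar m$. The BRS density is proportional to $e^{-V^n/(1+\kappa)}$. It is therefore proportional to $\bar b\,g_n$, where $0<g_n\leq1+o(1)$ everywhere, and $g_n=1+o(1)$ outside a set of measure at most $2\delta|\Omega|+o(1)$. Take $\delta$ small and then $n$ large.
\end{proof}

\section{Non-quadratic Hamiltonians}\label{sec:nq}

\noindent If $H_0''$ is constant, multiplying $u$ and $h$ by that constant reduces both models to those of Section~\ref{sec:quad}. In every other case the one-form $\omega$ fails to be integrable.

\begin{lemma}\label{lm:rank}
If $H_0''$ is not constant, there are $u_*,w_1,\dots,w_4\in\cN$ with $(d\omega\wedge d\omega)_{u_*}(w_1,\dots,w_4)\neq0$.
\end{lemma}
\begin{proof}
Let $u,w\in\cN$ and $m=M(u)$. By~\eqref{eq:FP},
\[
\int m\,W'(u)w=\int\nabla w\cdot\big(\kappa\nabla m+mDH(\nabla u)\big)=0\,.
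\]
So $w\mapsto\int W(u)M'(u)w$ is the differential of $\int W(u)M(u)$. Only the term $\int u\,M'(u)w$ contributes to $d\omega$, and
\[
d\omega_u(w,\tilde w)=\int\big(w\,M'(u)\tilde w-\tilde w\,M'(u)w\big)\,.
\]
Fix a closed ball of centre $x_0$ and radius $r_0$ in $\Omega$. We take $u,w,\tilde w$ to be functions of $r=|x-x_0|$ whose derivatives lie in $C_c^\infty(0,r_0)$. They belong to $\cN$. The flux in~\eqref{eq:FP} vanishes for $m$ proportional to $\exp\big(-\kappa^{-1}\int_0^rH_0'(u')\big)$, so this is $M(u)$. With $k(r)=H_0''(u'(r))$ we obtain
\[
M'(u)w=-\frac m\kappa\Big(g-\int gm\Big),\qquad g(r)=\int_0^rk(s)w'(s)~ds\,.
\]
Let $F(r)$ be the mass of $m$ in $\{|x-x_0|<r\}$. The covariance under $m$ of the indicator functions of $\{|x-x_0|>r\}$ and $\{|x-x_0|>s\}$ is $G(r,s)=F(\min(r,s))\,\big(1-F(\max(r,s))\big)$. Writing each radial function as a constant plus an integral of these indicators gives
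\[
d\omega_u(w,\tilde w)=\frac1\kappa\int_0^{r_0}\!\!\int_0^{r_0}S(r,s)\,w'(r)\tilde w'(s)~dr\,ds,\qquad S(r,s)=G(r,s)\big(k(r)-k(s)\big)\,.
\]
Fix $0<r_1<\dots<r_4<r_0$, and write $F_i$, $k_i$, $S_{ij}$ for the values at these radii. Since $H_0''$ is not constant, we can choose $u=u_*$ with $k_1\neq k_2$ and $k_3\neq k_4$. The identity $(k_1-k_3)(k_2-k_4)-(k_1-k_4)(k_2-k_3)=(k_1-k_2)(k_3-k_4)$ gives
\[
S_{12}S_{34}-S_{13}S_{24}+S_{14}S_{23}=F_1(F_3-F_2)(1-F_4)(k_1-k_2)(k_3-k_4)\neq0\,.
\]
Now let $w_i'$ be a narrow non-negative bump of integral one at $r_i$. Then the Pfaffian of the matrix $d\omega_{u_*}(w_i,w_j)$ is non-zero, which is the claim.
\end{proof}

We will use the Chow--Rashevskii theorem~\cite[Chapter 2]{Montgomery} in the following form. If $\omega$ is a smooth one-form on a ball in $\R^N$ and $\omega\wedge d\omega$ vanishes nowhere, then $\ker\omega$ is bracket generating. Consequently any two points of the ball are joined within it by finitely many integral curves of smooth vector fields in $\ker\omega$.

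\begin{theorem}\label{thm:nq}
Assume~\ref{a:dom} and~\ref{a:H}, and let $H$ be real-analytic with $H_0''$ not constant. Then every comparison functional is constant on $\cX$.
\end{theorem}
\begin{proof}
Let $\Phi$ be a comparison functional and $u_0,u_1\in\cN$. Let $Y$ be the finite-dimensional space spanned by $u_0,u_1$ and the functions in Lemma~\ref{lm:rank}. We show that the continuous function $\Psi=\Phi\circ M$ is constant on $Y$.

Since $H$ is real-analytic, Lemma~\ref{lm:M}(i) shows that $\omega$ restricts to a real-analytic one-form on $Y$. The form $d(\omega\wedge d\omega)=d\omega\wedge d\omega$ is non-zero at $u_*$. So the zero set $\Sigma$ of $\omega\wedge d\omega$ is a proper analytic subset of $Y$.

Consider a ball in $Y\setminus\Sigma$. On it choose a smooth vector field $\zeta$ with $\omega(\zeta)=1$, and let $\xi$ be any smooth vector field with $\omega(\xi)=0$. By Proposition~\ref{prop:path}, $\Psi$ does not decrease along the integral curves of $\pm\xi+\epsilon\zeta$ for $\epsilon>0$. Letting $\epsilon\to0$ shows that $\Psi$ is constant along the integral curves of $\xi$. By the Chow--Rashevskii theorem $\Psi$ is constant on the ball.

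A segment between two points of $Y\setminus\Sigma$ meets $\Sigma$ in finitely many points, by analyticity. By continuity $\Psi$ is constant on that segment. As $Y\setminus\Sigma$ is dense, $\Psi$ is constant on $Y$. In particular $\Phi(M(u_0))=\Phi(M(u_1))$.
\end{proof}

\begin{remark}
The theorem applies to $H(p)=\frac12|p|^2+\epsilon\sqrt{1+|p|^2}$ for every $\epsilon>0$, and to $H(p)=(1+|p|^2)^{\gamma/2}$ for every $\gamma>1$ with $\gamma\neq2$. For these Hamiltonians the inequality $\cD(m)\leq\cD(b)$ fails for some cost. It cannot be repaired by a continuous correction of $\cD$ that is independent of the cost, unless the corrected functional is constant on $\cX$.
\end{remark}

\section{Conclusion and outlook}\label{sec:end}

\noindent We have studied the inequalities $\Phi(m)\leq\Phi(b)$, with $\Phi$ continuous, that hold between the stationary MFG and BRS for all smooth non-decreasing local costs. With a quadratic control cost, anticipation lowers the logarithmic Sobolev deficit whenever it changes the density. Every other such inequality follows from the sublevel sets of the deficit and the boundary condition. Among radial real-analytic Hamiltonians with positive definite Hessian, only the quadratic ones admit an inequality that is non-trivial on MFG densities. A general statement that one model is more spread out than the other therefore needs further assumptions on the cost.

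Two questions remain open. The first is to classify the functionals that are ordered for separable costs $V(x)+f(m)$ only. Proposition~\ref{prop:log} settles this for the quadratic Hamiltonian and $L^1$-continuous functionals, which must be constant. The second is whether Theorem~\ref{thm:nq} holds without analyticity.

\end{document}
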